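# Supervised vs. Self-Supervised Reconstruction: A Minimax Theory for Noisy and Incomplete Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry and multiple measurement operators make it possible to learn to solve an inverse problem without ever seeing a clean signal. Existing theory says when the signal model is identifiable, but leaves open how many noisy measurements are needed. We determine the minimax rate for finite unions of affine subspaces, a class that covers sparse signals and ReLU generative models. Under the standard noiseless sensing condition, one estimator reaches excess reconstruction error $O((\log\log N/\log N)^4)$ from $N$ samples. This rate is optimal, already for shift-invariant sparse signals and a generic operator. Accuracy $\varepsilon$ then takes $\exp(\Theta(\varepsilon^{-1/4}\log(1/\varepsilon)))$ samples, against $O(1/\varepsilon)$ with supervision. For subspaces that meet only at the origin, a single algebraic invariant decides whether the rate is polynomial and otherwise gives its exact order.

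## 1. Introduction

Ground truth is often unavailable in medical and scientific imaging, so reconstruction maps must be learned from measurements alone. Two main techniques supply the information lost in the null space of an operator. One collects data through several operators (Bora et al., 2018; Tachella et al., 2022). The other, equivariant imaging, assumes that the signals are invariant under a group, which turns one operator into many virtual ones (Chen et al., 2021). In experiments, it approaches supervised performance even with noisy data (Chen et al., 2022).

The theory of these methods concerns identifiability. Tachella et al. (2023) give conditions under which unlimited measurement data determine a low-dimensional signal model, and explicitly leave the sample complexity unaddressed. Tachella and Davies (2026) compare supervised and self-supervised sample complexity in a denoising problem. Denoising is the favorable case, since empirical Bayes methods attain the rate $1/N$ up to logarithms (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). They do so although Gaussian deconvolution has logarithmic rates (Carroll and Hall, 1988), so the difficulty of learning the signal distribution does not settle the difficulty of reconstruction. We know of no earlier minimax rate for learning the optimal reconstruction from data that are both noisy and incomplete.

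We show that this combination is exponentially harder than supervised learning, and we find the exact rate. The lower bound holds even when the learner is told the signal set, in which case noiseless reconstruction would need no training. The difficulty is to determine how probability is shared among branches of the set near the points where they meet.

Our contributions are:

- We prove the upper bound $O((\log\log N/\log N)^4)$ for every finite union of affine subspaces satisfying the noiseless sensing condition. The estimator does not know the set.
- We prove a matching lower bound for sparse signals, both for equivariant imaging and for multiple operators. We also show that no finite group and no finite number of generic operators gives polynomial rates on all models.
- For subspaces that meet only at the origin, we show that the rate is either polynomial or of exact order $(\log\log N/\log N)^{2r}$, for an explicit integer $r\ge2$.

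The main new tool is a decomposition of any smooth function on the signal set into functions of the individual measurements, each with a Lipschitz gradient. The estimator is a version of the denoised method of moments (Wu and Yang, 2020). The lower bound adapts the moment matching developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011).

## 2. Background

### 2.1. Learning from Measurements

Let $B$ be the closed unit ball of $\mathbb R^n$, and let $G$ be a finite group of orthogonal matrices. The *signal set* $X\subset\mathbb R^n$ is closed, $G$-invariant, and meets $B$. Write $\mathcal P(X)$ for the $G$-invariant probability measures on $X\cap B$.

The learner knows $G$, operators $A_1,\dots,A_L\in\mathbb R^{m\times n}$, and a noise level $\sigma>0$. It receives $N$ independent copies of $(\ell,y)$, where
$$
y=A_\ell x+\sigma\xi .
$$
Here $\ell$ is uniform on $\{1,\dots,L\}$, $x\sim P\in\mathcal P(X)$, and $\xi\sim\mathcal N(0,I_m)$, all independent. Equivariant imaging is the case $L=1$. Learning from multiple operators is the case $G=\{I\}$. Dividing $y$ and the operators by $\sigma$, we take $\sigma=1$.

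**Definition 2.1 (Minimax Excess Risk).** Let $f_P(\ell,y)=\mathbb E[x\mid\ell,y]$ be the optimal reconstruction. The excess risk of a map $f$ is
$$
\mathcal E(f,P)=\mathbb E|f(\ell,y)-x|^2-\mathbb E|f_P(\ell,y)-x|^2=\mathbb E|f(\ell,y)-f_P(\ell,y)|^2 .
$$
The minimax excess risk is
$$
R_N(X)=\inf_{\hat f}\sup_{P\in\mathcal P(X)}\mathbb E\,\mathcal E(\hat f,P),
$$
where $\hat f$ ranges over all estimators, including those that know $X$.

We write
$$
\tau_N=\frac{\log\log N}{\log N}.
$$
All bounds are for sufficiently large $N$. This threshold and the positive constants $c,C$ may depend on $X$, $G$, the operators and $\sigma$. They do not depend on $P$, and the constants do not depend on $N$.

### 2.2. Invariance and Identifiability

For invariant $P$, the vectors $A_\ell x$ and $A_\ell gx$ have the same law. The data therefore describe the signals through every operator in
$$
\mathcal A=\{A_\ell g:\ 1\le\ell\le L,\ g\in G\}.
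$$

**Definition 2.2 (Sensing Condition).** The sensing condition consists of:

1. *Model identification:* if $Av\in AX$ for all $A\in\mathcal A$, then $v\in X$.
2. *Signal recovery:* every $A\in\mathcal A$ is injective on $X$.

The following facts are known for bounded $X$ of upper box dimension at most $k$. They hold for Lebesgue-almost every choice of operators.

- Model identification holds if $G=\{I\}$ and $m>k+n/L$ (Tachella et al., 2022, Theorem 4.2).
- It also holds if $L=1$, $G$ is cyclic, and $m>2k+c_{\max}+1$ (Tachella et al., 2023, Theorem 9). Here $c_{\max}$ is the largest multiplicity of a complex irreducible representation. It equals $1$ for cyclic shifts.
- Signal recovery holds if $m>2k$ (Sauer et al., 1991).

A violation of either condition involves finitely many points of $X$. These facts therefore extend to unbounded sets by intersecting with balls of integer radius.

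We call an affine subspace a *flat*. The set of $k$-sparse vectors in any finite dictionary is a finite union of flats of dimension at most $k$. The range of a ReLU network with $k$ inputs is contained in such a union.

## 3. Supervised vs. Self-Supervised Learning

We first define the estimators and prove a general upper bound. We then show how the group and the operators determine the optimal rate.

### 3.1. Supervised and Self-Supervised Estimators

Both estimators choose a distribution $Q$ on $B$ and return its posterior mean $f_Q$.

- **Supervised estimator.** Given the clean signals, take $Q=P_N$, their empirical distribution.
- **Self-supervised estimator.** Let $d=\lfloor 1/(4\tau_N)\rfloor$. Let $H_\alpha$ be the multivariate Hermite polynomials, normalized by $\mathbb E H_\alpha(w+\xi)=w^\alpha$. Take $Q=\hat P$, where
$$
\hat\mu_{\ell,\alpha}=\frac LN\sum_{i=1}^N\mathbf 1\{\ell_i=\ell\}H_\alpha(y_i),\qquad
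\hat P\in\mathop{\rm argmin}_{Q\in\mathcal P(\mathbb R^n)}\ \max_{\ell,\ |\alpha|\le d}\Big|\int(A_\ell x)^\alpha\,dQ-\hat\mu_{\ell,\alpha}\Big| .
$$

A measurable minimizer exists by compactness and continuity. The minimization is over all invariant distributions on $B$, so it uses no knowledge of $X$.

**Proposition 3.1 (Supervised Rate).** *Every distribution $P$ on $B$ satisfies $\mathbb E\,\mathcal E(f_{P_N},P)\le C/N$.*

This elementary benchmark is proved in Appendix A.1.

### 3.2. Risk Bound for Self-Supervised Reconstruction

**Theorem 3.2.** *Let $X$ be a finite union of flats satisfying the sensing condition. Then*
$$
\sup_{P\in\mathcal P(X)}\mathbb E\,\mathcal E(f_{\hat P},P)\le C\tau_N^4 .
$$

For an integer $s\ge1$, let $\|\psi\|_s$ denote the $W^{s,\infty}$ norm, the largest essential supremum of a derivative of order at most $s$. Matching moments controls the integral of $\psi(Ax)$ to accuracy about $d^{-s}\|\psi\|_s$.

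By injectivity, every function on $X$ has the form $\psi(A_1x)$. However, $\psi$ is in general only Lipschitz, because the inverse of $A_1$ has kinks where flats meet. Using all the operators together gains one derivative.

**Lemma 3.3 (Decomposition).** *Under the assumptions of Theorem 3.2, for every $\Theta:\mathbb R^n\to\mathbb R$ with $\|\Theta\|_2<\infty$ there are functions $\psi_A:\mathbb R^m\to\mathbb R$ such that*
$$
\Theta(x)=\sum_{A\in\mathcal A}\psi_A(Ax)\quad\text{for all }x\in X,\qquad \|\psi_A\|_2\le C\|\Theta\|_2 .
$$

Both results are proved in Appendix A.2.

### 3.3. Effect of the Group and the Operators

Call $X$ a *cone* if $tX\subset X$ for all real $t$. The posterior mean depends on mixed moments of the signal and its measurements. The next definition records the first degree at which measurement moments of that degree fail to determine them.

**Definition 3.4 (Defect Degree).** The defect degree of a cone $X$ is the least integer $r\ge1$ for which some finitely supported, $G$-invariant signed measure $\eta$ on $X$ satisfies
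$$
\int(A_\ell x)^\alpha\,d\eta=0\quad\text{for all }\ell\text{ and all }|\alpha|=r,
$$
$$
\int x\,(A_\ell x)^\beta\,d\eta\ne0\quad\text{for some }\ell\text{ and some }|\beta|=r-1 .
$$
If no such integer exists, set $r=\infty$.

**Theorem 3.5 (Lower Bound).** *If $X$ is a cone with finite defect degree $r$, then $R_N(X)\ge c\,\tau_N^{2r}$.*

The proof is in Appendix A.3. When $r=2$, the bound matches Theorem 3.2. This happens for the standard model of compressed sensing.

**Corollary 3.6 (Sparse Signals).** *Let $X$ be the set of $k$-sparse vectors in $\mathbb R^n$, with $k\ge2$. Suppose that either*

- *$G$ is the group of cyclic shifts, $L=1$, $m>2k+2$, and $m(m+1)\le n$; or*
- *$G=\{I\}$, $m>\max\{2k,\ k+n/L\}$, and $Lm(m+1)<n(n+1)$.*

*Then, for almost every choice of operators and every $\sigma>0$,*
$$
R_N(X)=\Theta\!\left(\Big(\frac{\log\log N}{\log N}\Big)^4\right).
$$
*The least $N$ with $R_N(X)\le\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/4}\log(1/\varepsilon)))$ as $\varepsilon\to0$.*

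If the subspaces meet only at the origin, the defect degree describes every instance.

**Theorem 3.7 (Dichotomy).** *Let $X$ be a finite union of linear subspaces that pairwise intersect only at $0$, and assume the sensing condition. Then $r\ge2$, and:*

- *if $r<\infty$, then $R_N(X)=\Theta(\tau_N^{2r})$;*
- *if $r=\infty$, then $R_N(X)\le CN^{-c}$.*

*The estimator $f_{\hat P}$ attains both upper bounds without knowing $X$ or $r$.*

The proof is in Appendix A.4. A single subspace has $r=\infty$, since on it $x$ is a linear function of $A_\ell x$. In general, more operators or a larger group can improve the exponent, but cannot remove the obstruction for all models.

**Proposition 3.8.** *For every finite $G$, every $L$, and $1\le m<n$, there is a $G$-invariant finite union of lines through $0$ whose defect degree is at most $2L|G|$ for almost every choice of operators.*

Finally, in the multiple-operator setting, a logarithmic rate remains attainable without any piecewise linear structure.

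**Proposition 3.9 (General Signal Sets).** *Let $G=\{I\}$, let $X\subset B$ have upper box dimension at most $k$, and let $m>\max\{2k,\ k+n/L\}$. For almost every choice of operators,*
$$
\sup_{P\in\mathcal P(X)}\mathbb E\,\mathcal E(f_{\hat P},P)\le C\tau_N^{c}.
$$

Corollary 3.6 and Proposition 3.8 are proved in Appendix A.5, and Proposition 3.9 in Appendix A.6.

## 4. Conclusion

We determined the worst-case rate for learning to reconstruct signals on finite unions of flats from noisy, incomplete measurements. Symmetry and multiple operators make learning possible, but the sample size can be exponential in a power of $1/\varepsilon$, even for sparse signals.

Our bounds are asymptotic in $N$. Their constants depend on the instance, and we make no claim of computational efficiency. The exact exponent remains open for overlapping subspaces with defect degree above two, and for general sets of finite box dimension.

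## A. Appendix

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$, and let $a=\max\{1,\|A_1\|,\dots,\|A_L\|\}$. Put
$$
E_y(w)=e^{\langle y,w\rangle-|w|^2/2}=\sum_\alpha\frac{H_\alpha(y)w^\alpha}{\alpha!},\qquad
K_{\ell,y}(x)=(1,x)\,E_y(A_\ell x)\in\mathbb R^{1+n}.
$$
The $H_\alpha$ are orthogonal in $L^2(\varphi)$, with squared norms $\alpha!$. A *form* is a homogeneous polynomial. We use three classical results.

- **Jackson's theorem** (Timan, 1963). On a fixed cube, $\psi$ can be approximated uniformly within $C_sd^{-s}\|\psi\|_s$ by a polynomial of degree at most $d$.
- **Bernstein's inequality** (Timan, 1963). A univariate polynomial $q$ of degree at most $d$ satisfies $|q^{(r)}(0)|\le C_rd^r\sup_{[-1,1]}|q|$.
- **Whitney's extension theorem** (Stein, 1970, Chapter VI, Theorem 4). Let $F\subset\mathbb R^m$ be closed. Suppose $b:F\to\mathbb R$ and $\lambda:F\to\mathbb R^m$ are bounded by $M$ and, for all $w,w'\in F$,
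$$
|\lambda(w')-\lambda(w)|\le M|w'-w|,\qquad
|b(w')-b(w)-\langle\lambda(w),w'-w\rangle|\le M|w'-w|^2. \tag{1}
$$
Then some $\psi$ with $\|\psi\|_2\le C_mM$ has $\psi=b$ and $\nabla\psi=\lambda$ on $F$.

### A.1. From Moments to Excess Risk

**Lemma A.1.** *For distributions $P,Q$ on $B$,*
$$
\mathcal E(f_Q,P)\le C\sum_\ell\int\Big|\int K_{\ell,y}\,d(Q-P)\Big|^2e^{a|y|}\varphi(y)\,dy .
$$

*Proof.* Fix $\ell$ and $y$. Write $\int K_{\ell,y}\,dP=(p,pf_P)$ and $\int K_{\ell,y}\,dQ=(q,qf_Q)$. Under $P$, the density of $y$ given $\ell$ is $p\varphi$, and $p\ge e^{-a|y|-a^2/2}$. We have $|f_Q|\le1$ and
$$
p(f_Q-f_P)=(qf_Q-pf_P)-(q-p)f_Q .
$$
Hence $p|f_Q-f_P|^2\le2p^{-1}|\int K_{\ell,y}\,d(Q-P)|^2$. Integrate against $\varphi$ and average over $\ell$. ∎

**Proof of Proposition 3.1.** On $B$ we have $|K_{\ell,y}|^2\le2e^{2a|y|}$. Thus $\mathbb E|\int K_{\ell,y}\,d(P_N-P)|^2\le2e^{2a|y|}/N$. Apply Lemma A.1. ∎

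For the self-supervised estimator, define
$$
\Delta=\max_{A\in\mathcal A,\ |\alpha|\le d}\Big|\int(Ax)^\alpha\,d(\hat P-P)\Big|,\qquad
\gamma=\int\operatorname{dist}(x,X)\,d\hat P .
$$
Our choice of $d$ gives $d^d=N^{1/4+o(1)}$ and $C^d=N^{o(1)}$ for every fixed $C$.

**Lemma A.2.** *We have $\mathbb E\Delta^2\le CN^{-1/2}$. For each fixed $s\ge1$ and all $A\in\mathcal A$,*
$$
\Big|\int\psi(Ax)\,d(\hat P-P)\Big|\le C\,(d^{-s}+C^d\Delta)\,\|\psi\|_s. \tag{2}
$$

*Proof.* Both $P$ and $\hat P$ are invariant, so only $A_1,\dots,A_L$ matter in the definition of $\Delta$. Since $P$ is feasible in the minimization,
$$
\Delta\le2\max_{\ell,\ |\alpha|\le d}\Big|\hat\mu_{\ell,\alpha}-\int(A_\ell x)^\alpha\,dP\Big| .
$$
Each $\hat\mu_{\ell,\alpha}$ is unbiased. Let $\xi'$ be an independent standard Gaussian vector. The identity $H_\alpha(y)=\mathbb E_{\xi'}(y+\mathrm i\xi')^\alpha$ gives
$$
\mathbb EH_\alpha(y)^2\le\mathbb E(1+|y|+|\xi'|)^{2d}\le(Cd)^d .
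$$
Summing at most $L(d+1)^m$ variances yields $\mathbb E\Delta^2\le(Cd)^d/N\le CN^{-1/2}$.

For (2), apply Jackson's theorem on the cube $[-a,a]^m$, which contains $AB$. The approximating polynomial is bounded by $C\|\psi\|_s$ on $[-1,1]^m$. Expand it in products of Chebyshev polynomials. There are at most $(d+1)^m$ terms, each with coefficient at most $C\|\psi\|_s$. The absolute monomial coefficients of the Chebyshev polynomial of degree $j$ sum to at most $3^j$. Hence those of the approximating polynomial sum to at most $C^d\|\psi\|_s$, which proves (2). ∎

### A.2. Proof of the Upper Bound

Let $X=S_1\cup\dots\cup S_J$ be a union of flats, none contained in another. Let $V_j$ be the linear subspace parallel to $S_j$.

**Lemma A.3.** *Under the sensing condition:*

1. *$|A(x-x')|\ge c\min\{1,|x-x'|\}$ for all $x,x'\in X$ and $A\in\mathcal A$.*
2. *$\operatorname{dist}(v,X)\le C\max_A\operatorname{dist}(Av,AX)$ for all $v\in B$.*
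3. *$V_j^\perp=\sum_AA^\top\big((AV_j)^\perp\big)$ for all $j$, and $\bigcap_A\ker A=\{0\}$.*
4. *$\mathbb E\gamma^2\le CN^{-1/(4J)}$.*

*Proof.* (1) The set $X-X$ is a finite union of flats and contains no nonzero vector of $\ker A$. On each of these flats that passes through $0$, the map $A$ is injective, so $|Az|\ge c|z|$. Each remaining flat is mapped to a flat that misses $0$, so $|Az|\ge c$ there.

(2) Fix a choice of indices $j(A)$, and consider the affine system
$$
Av\in AS_{j(A)}\qquad(A\in\mathcal A).
$$
By model identification, its solution set $F$ lies in $X$. If $F$ is nonempty, linear algebra gives $\max_A\operatorname{dist}(Av,AS_{j(A)})\ge c\operatorname{dist}(v,F)\ge c\operatorname{dist}(v,X)$. If $F$ is empty, this maximum is bounded below by a positive constant, while $\operatorname{dist}(v,X)\le2$ on $B$. There are finitely many choices of indices. Given $v$, choose $AS_{j(A)}$ to be nearest to $Av$.

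(3) Take $j(A)=j$ for all $A$. Then $F$ is a flat with $S_j\subset F\subset X$. A flat contained in a finite union of flats lies in one of them, so $F=S_j$. Therefore
$$
V_j=\bigcap_AA^{-1}(AV_j).
$$
Taking orthogonal complements proves the first claim. The common kernel lies in $V_j$, on which each $A$ is injective, so it is zero.

(4) The polynomial $q_A(w)=\prod_j\operatorname{dist}(w,AS_j)^2$ has degree at most $2J$. It vanishes on $AX$ and is at least $\operatorname{dist}(w,AX)^{2J}$. Once $d\ge2J$, Jensen's inequality and part 2 give
$$
\gamma^{2J}\le C\sum_A\int q_A(Ax)\,d\hat P=C\sum_A\int q_A(Ax)\,d(\hat P-P)\le C\Delta .
$$
Thus $\mathbb E\gamma^2\le C(\mathbb E\Delta^2)^{1/(2J)}$, and Lemma A.2 applies. ∎

**Proof of Lemma 3.3.** We cancel both the value and the gradient of $\Theta$, one flat at a time. Suppose that $\|u\|_2\le M$ and that $u$ and $\nabla u$ vanish on $Z=S_1\cup\dots\cup S_{j-1}$. Initially $j=1$, $Z$ is empty, and $u=\Theta$.

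First we construct linear maps $\Lambda_A:\mathbb R^n\to\mathbb R^m$ such that, for all $z\in\mathbb R^n$ and $v\in V_j$,
$$
\sum_AA^\top\Lambda_Az=z,\qquad
\langle\Lambda_Az,Av\rangle=\mathbf 1\{A=A_1\}\langle z,v\rangle. \tag{3}
$$
Since $A_1$ is injective on $V_j$, there is a linear map $\Lambda$ with $z-A_1^\top\Lambda z\in V_j^\perp$ for all $z$. By Lemma A.3(3), this vector can be written as $\sum_AA^\top\Lambda'_Az$, where $\Lambda'_A$ is linear and takes values in $(AV_j)^\perp$. Set $\Lambda_A=\Lambda'_A+\mathbf 1\{A=A_1\}\Lambda$.

On the closed set $A(Z\cup S_j)$, define
$$
b_A(Ax)=\mathbf 1\{A=A_1\}\,u(x),\qquad \lambda_A(Ax)=\Lambda_A\nabla u(x)\qquad(x\in Z\cup S_j).
$$
These functions are well defined by injectivity and are bounded by $CM$. We verify (1), with constant $CM$, for $w=Ax$ and $w'=Ax'$.

If $|x-x'|\ge1$, then $|w-w'|\ge c$ by Lemma A.3(1), and both inequalities follow from boundedness.

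If $|x-x'|<1$, then $|x-x'|\le C|w-w'|$. The first inequality follows because $\nabla u$ is Lipschitz. For the second there are two cases.

- If $x,x'\in S_j$, then by (3) the expression to be bounded is
$$
\mathbf 1\{A=A_1\}\,|u(x')-u(x)-\langle\nabla u(x),x'-x\rangle|\le CM|x-x'|^2 .
$$
- If one of the points lies in $Z$, then at both points $|u|\le CM|x-x'|^2$ and $|\nabla u|\le CM|x-x'|$. Each of the three terms is then at most $CM|w-w'|^2$.

Whitney's theorem supplies extensions $\psi_A^{(j)}$ with $\|\psi_A^{(j)}\|_2\le CM$. By (3), the function
$$
u-\sum_A\psi_A^{(j)}\circ A
$$
vanishes together with its gradient on $Z\cup S_j$. Its norm is at most $CM$, so the induction continues. After $J$ steps, take $\psi_A=\sum_j\psi_A^{(j)}$. ∎

**Proof of Theorem 3.2.** Let $\Theta$ be a coordinate of $K_{\ell,y}$, multiplied by a fixed smooth, compactly supported function equal to $1$ on $B$. Then $\|\Theta\|_2\le Ce^{C|y|}$.

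Apply Lemma 3.3. The difference $\Theta-\sum_A\psi_A\circ A$ vanishes on $X$ and has Lipschitz constant at most $C\|\Theta\|_2$. Its integral is zero under $P$ and has absolute value at most $C\|\Theta\|_2\gamma$ under $\hat P$. Using (2) with $s=2$,
$$
\Big|\int K_{\ell,y}\,d(\hat P-P)\Big|\le Ce^{C|y|}\,(d^{-2}+C^d\Delta+\gamma).
$$
Lemmas A.1–A.3 now give
$$
\mathbb E\,\mathcal E(f_{\hat P},P)\le C\big(d^{-4}+N^{-1/2+o(1)}+N^{-1/(4J)}\big)\le C\tau_N^4. \qquad\blacksquare
$$

### A.3. Proof of the Lower Bound

We prove Theorem 3.5. Put $D=\lceil2/\tau_N\rceil$, and take $N$ large enough that $D\ge r$. Choose $\eta$, $\ell_0$ and $\beta$ as in Definition 3.4, with $\int x(A_{\ell_0}x)^\beta\,d\eta\ne0$. By homogeneity, we may assume that $\eta$ is supported in $X\cap B$ and has total variation norm $1$.

**Two distributions.** By Bernstein's inequality, the uniform distance on $[-1,1]$ from $t^r$ to the span of $\{t^j:0\le j\le D,\ j\ne r\}$ is at least $cD^{-r}$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[-1,1]$, of total variation norm $1$, with
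$$
\int t^j\,d\nu=0\quad(0\le j\le D,\ j\ne r),\qquad\int t^r\,d\nu\ge cD^{-r}.
$$
Let $\zeta$ be the image of $\nu\otimes\eta$ under $(t,x)\mapsto tx$. It is invariant, is supported in $X\cap B$, and has total variation norm at most $1$. Every form $q$ of degree $j$ satisfies $\int q\,d\zeta=\int t^j\,d\nu\int q\,d\eta$. Consequently,
$$
\int(A_\ell x)^\alpha\,d\zeta=0\quad\text{for all }\ell\text{ and }|\alpha|\le D,\qquad
\Big|\int x(A_{\ell_0}x)^\beta\,d\zeta\Big|\ge cD^{-r}. \tag{4}
$$
In particular, $\zeta$ has total mass zero. Its positive and negative parts $\zeta_\pm$ are invariant and have a common mass $b\le1/2$. Define
$$
P_\pm=\zeta_\pm+(1-b)\delta_0\in\mathcal P(X),
$$
so that $P_+-P_-=\zeta$.

**The data cannot distinguish them.** Fix $\ell$, and put $p_\pm(y)=\int E_y(A_\ell x)\,dP_\pm$. Then $1/2\le p_\pm\le e^{a|y|}$. In the rest of this proof, $\|\cdot\|$ is the $L^2(\varphi)$ norm. By orthogonality and (4),
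$$
\|p_+-p_-\|^2=\sum_{|\alpha|>D}\frac{\big(\int(A_\ell x)^\alpha\,d\zeta\big)^2}{\alpha!}
\le\sum_{j>D}\frac{(ma^2)^j}{j!}\le(C/D)^D\le N^{-3/2}. \tag{5}
$$
Since $p_-\ge1/2$, the $\chi^2$ divergence between the two laws of one observation is at most $2N^{-3/2}$. For $N$ observations it is at most $\exp(2N^{-1/2})-1$. The total variation distance between the two laws of the training set is therefore at most $1/2$ for large $N$.

**Their optimal reconstructions differ.** Take $\ell=\ell_0$ and $f_\pm=f_{P_\pm}(\ell_0,\cdot)$. The identity $\int H_\beta(y)E_y(w)\varphi(y)\,dy=w^\beta$ gives
$$
\int x(A_{\ell_0}x)^\beta\,d\zeta=\int(p_+f_+-p_-f_-)H_\beta\,\varphi\,dy .
$$
Use (4), the bound $|f_-|\le1$, the Cauchy–Schwarz inequality, and (5):
$$
cD^{-r}\le\|p_+H_\beta\|\,\|f_+-f_-\|+\|H_\beta\|\,\|p_+-p_-\|\le C\|f_+-f_-\|+CN^{-3/4}.
$$
Hence $\|f_+-f_-\|\ge cD^{-r}$ for large $N$. Since $p_\pm\ge1/2$, every map $f$ satisfies
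$$
\mathcal E(f,P_+)+\mathcal E(f,P_-)\ge\frac{\|f(\ell_0,\cdot)-f_+\|^2+\|f(\ell_0,\cdot)-f_-\|^2}{2L}\ge\frac{\|f_+-f_-\|^2}{4L}.
$$
Apply this to the output of any estimator, and integrate against the minimum of the two densities of the training set. That minimum has mass at least $1/2$. The two expected risks therefore sum to at least $cD^{-2r}\ge c'\tau_N^{2r}$. ∎

### A.4. Proof of the Dichotomy

We prove Theorem 3.7. If $\eta$ is invariant and $A_\ell\int x\,d\eta=0$ for all $\ell$, then $\int x\,d\eta\in\bigcap_A\ker A=\{0\}$. Thus $r\ge2$. This argument applies to every finite union of linear subspaces satisfying the sensing condition. The lower bound is Theorem 3.5, so it remains to prove the upper bounds.

**Low degrees.** For each fixed $\beta$ with $|\beta|+1<r$, we claim that
$$
\Big|\int x(A_\ell x)^\beta\,d(\hat P-P)\Big|\le C_\beta(\Delta+\gamma). \tag{6}
$$
Let $q$ be a coordinate of $x(A_\ell x)^\beta$, and let $\bar q=|G|^{-1}\sum_gq\circ g$ be its orbit average. Consider the orbit averages of the functions $(A_{\ell'}x)^\alpha$ with $|\alpha|=|\beta|+1$.

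On $X$, the function $\bar q$ lies in their span. Otherwise a finitely supported signed measure would annihilate all of them but not $\bar q$, and its average over $G$ would contradict the minimality of $r$.

The difference between $\bar q$ and the corresponding linear combination is a polynomial that vanishes on $X$. On $B$, it is therefore bounded by $C_\beta\operatorname{dist}(x,X)$. Integrating against the invariant measures $\hat P$ and $P$ proves (6).

**Finite $r$.** Fix $\ell$, and write $A=A_\ell$ and $U_j=AS_j$. By injectivity, the $U_j$ pairwise meet only at $0$. Choose linear maps $M_j$ with $M_jAx=x$ on $S_j$. Choose smooth functions $\chi_j$ on the unit sphere that equal $1$ on $U_j$ and $0$ on each other $U_i$. Define
$$
h(w)=\sum_j\chi_j(w/|w|)\,M_jw,\qquad h(0)=0 .
$$
Then $h(Ax)=x$ on $X$. Away from $0$, the derivatives of $h$ of order $i$ are bounded by $C_i|w|^{1-i}$. In particular $h$ is Lipschitz, so $|x-h(Ax)|\le C\operatorname{dist}(x,X)$.

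Write $E_y=T_y+\rho_y$, where $T_y$ is the Taylor polynomial of degree $r-2$ at $0$. Then
$$
xE_y(Ax)=xT_y(Ax)+\big(x-h(Ax)\big)\rho_y(Ax)+(h\rho_y)(Ax).
$$
We integrate each term against $\hat P-P$. The first contributes at most $Ce^{C|y|}(\Delta+\gamma)$ by (6). The second contributes at most $Ce^{C|y|}\gamma$.

For $0<|w|\le2a$ and $i\le r$, the derivatives of $\rho_y$ of order $i$ are bounded by $Ce^{C|y|}|w|^{r-1-i}$. By the product rule, those of $h\rho_y$ are bounded by $Ce^{C|y|}|w|^{r-i}$. The derivatives of order below $r$ thus extend continuously by zero at the origin. Multiply by a smooth cutoff that equals $1$ for $|w|\le a$ and vanishes for $|w|\ge2a$. Each coordinate of the result has $\|\cdot\|_r$ norm at most $Ce^{C|y|}$, so (2) with $s=r$ bounds the third term. It also bounds the remaining coordinate $E_y(Ax)$ of $K_{\ell,y}$. Therefore
$$
\Big|\int K_{\ell,y}\,d(\hat P-P)\Big|\le Ce^{C|y|}\,(d^{-r}+C^d\Delta+\gamma).
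$$
Lemmas A.1–A.3 give the rate $C\tau_N^{2r}$.

**Infinite $r$.** Every form of degree $J+1$ on $U_j$ extends to a form on $\mathbb R^m$ that vanishes on all the other $U_i$. To see this, write it as a sum of products of linear forms. In each product, for each $i\ne j$, extend the $i$-th factor so that it vanishes on $U_i$. This is possible because $U_i\cap U_j=\{0\}$. Extend the other factors arbitrarily.

Summing such extensions over $j$ shows that, for each $|\beta'|=J$, there is a vector $q_{\beta'}$ of forms of degree $J+1$ with
$$
x(Ax)^{\beta'}=q_{\beta'}(Ax)\qquad(x\in X).
$$
If $J\le|\beta|<d$, write $\beta=\beta'+\beta''$ with $|\beta'|=J$. On $B$, the functions $x(Ax)^\beta$ and $q_{\beta'}(Ax)(Ax)^{\beta''}$ differ by at most $C^d\operatorname{dist}(x,X)$. The second is a polynomial in $Ax$ of degree at most $d$, with bounded coefficient sum. Using (6) for $|\beta|<J$, we obtain
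$$
\max_{|\beta|<d}\Big|\int(1,x)(Ax)^\beta\,d(\hat P-P)\Big|\le C^d(\Delta+\gamma).
$$
Cauchy's estimate on the polydisc of radius $R$ gives
$$
|H_\beta(y)|/\beta!\le R^{-|\beta|}\exp\big(R|y|_1+mR^2/2\big).
$$
In the series for $E_y$, use $R=1$ for $|\beta|<d$ and $R=\sqrt d$ for $|\beta|\ge d$. For large $d$, this yields
$$
\Big|\int K_{\ell,y}\,d(\hat P-P)\Big|\le C^de^{|y|_1}(\Delta+\gamma)+(C/\sqrt d)^d\,e^{\sqrt d\,|y|_1}.
$$
Since $\int e^{2\sqrt d|y|_1+a|y|}\varphi(y)\,dy\le C^d$, Lemma A.1 gives
$$
\mathbb E\,\mathcal E(f_{\hat P},P)\le C^d\,\mathbb E(\Delta+\gamma)^2+(C/d)^d\le CN^{-c}. \qquad\blacksquare
$$

### A.5. Bounding the Defect Degree

**Proof of Corollary 3.6.** By Section 2.2, the sensing condition holds for almost every choice of operators. Theorem 3.2 gives the upper bound, and $r\ge2$ as shown in Appendix A.4.

The symmetric matrices that commute with $G$ form a space of dimension $\lfloor n/2\rfloor+1$ for cyclic shifts, and $n(n+1)/2$ for the trivial group. In both cases this exceeds $Lm(m+1)/2$. The space therefore contains some $W\ne0$ with $A_\ell WA_\ell^\top=0$ for all $\ell$.

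The matrices $xx^\top$ with $2$-sparse $x$ span all symmetric matrices. Hence $W=\int xx^\top d\eta$ for a finitely supported signed measure $\eta$ on $X$. Averaging over $G$ makes $\eta$ invariant and preserves $W$.

If $A_\ell W=0$ for every $\ell$, then $A_\ell gW=A_\ell Wg=0$ for every $g$. Lemma A.3(3) would then force $W=0$. Thus some $WA_\ell^\top$ is nonzero, and $r=2$. Theorem 3.5 gives the lower bound.

Finally, $\log N/\log\log N=\Theta(\varepsilon^{-1/4})$ is equivalent to $\log N=\Theta(\varepsilon^{-1/4}\log(1/\varepsilon))$. ∎

**Proof of Proposition 3.8.** We annihilate functions of linear projections by directional derivatives, as in Diaconis and Shahshahani (1984).

Let $s=2L|G|$. Choose finitely many points on which no nonzero form of degree $s$ vanishes identically. Let $X$ be the union of the lines spanned by the points of their orbits. Every linear functional on forms of degree $s$ is then given by a finitely supported signed measure on $X$.

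For almost every choice of operators, all kernels have dimension $n-m$, and $\ker(A_\ell g)\ne\ker A_1$ unless $\ell=1$ and $g=\pm I$. Indeed, equality of these kernels is an algebraic condition, and a non-scalar matrix cannot preserve every subspace of dimension $n-m$.

For each $A\in\mathcal A\setminus\{\pm A_1\}$, choose $u_A\in\ker A\setminus\ker A_1$. Also choose $0\ne u\in\ker A_1$ and $u_0\notin\ker A_1$. Put
$$
\mathcal D=\partial_u\,\partial_{u_0}^{\,e}\prod_{A\ne\pm A_1}\partial_{u_A}^2,
$$
where $e\ge0$ makes the total order equal to $s$. This operator annihilates every polynomial $q(Ax)$ with $A\in\mathcal A$. It also annihilates every $\langle v,x\rangle q(Ax)$ with $A\ne\pm A_1$.

Choose $z\in\mathbb R^m$ that is orthogonal neither to $A_1u_0$ nor to any $A_1u_A$. Set
$$
\Theta(x)=\langle u,x\rangle\langle z,A_1x\rangle^{s-1}.
$$
Then $\mathcal D\Theta\ne0$. For $g\ne\pm I$ we have $\mathcal D(\Theta\circ g)=0$. For $g=\pm I$ we have $\Theta\circ g=\Theta$, because $s$ is even.

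The functional $q\mapsto\sum_g\mathcal D(q\circ g)$ is represented by an invariant, finitely supported signed measure on $X$. It annihilates every $(A_\ell x)^\alpha$ with $|\alpha|=s$, but not $\Theta$. Hence $r\le s$. ∎

### A.6. General Signal Sets

We prove Proposition 3.9. The first step is a covering argument in the style of Hunt and Kaloshin (1999). Choose $k'>k$ and $\theta\in(0,1)$ such that
$$
(1-\theta)m>\max\{2k',\ k'+n/L\}.
$$
Draw the operators with independent standard Gaussian entries. For $t=2^{-i}$, take $t$-nets of $B$ and $X$ of sizes at most $Ct^{-n}$ and $Ct^{-k'}$. A fixed vector $z$ with $|z|\ge t^\theta$ satisfies $\Pr(|A_\ell z|\le it)\le C(it^{1-\theta})^m$. Consider two events:

- There are net points $x,x'$ of $X$ with $|x-x'|\ge t^\theta$ and $|A_1(x-x')|\le it$.
- There are net points $v$ of $B$ and $x_1,\dots,x_L$ of $X$ with $|v-x_\ell|\ge t^\theta$ and $|A_\ell(v-x_\ell)|\le it$ for every $\ell$.

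Their probabilities are at most $Ci^mt^{(1-\theta)m-2k'}$ and $Ci^{mL}t^{L((1-\theta)m-k')-n}$. Both are summable in $i$, so almost surely neither event occurs for large $i$. Passing to nearest net points, with $i\ge1+2a$, gives
$$
|x-x'|\le C|A_1(x-x')|^\theta\quad(x,x'\in X), \tag{7}
$$
$$
\operatorname{dist}(v,X)\le C\max_\ell\operatorname{dist}(A_\ell v,A_\ell X)^\theta\quad(v\in B). \tag{8}
$$

Fix operators satisfying (7) and (8). Let $\omega$ be the largest, over $\ell$, of the Wasserstein-1 distances between the laws of $A_\ell x$ under $\hat P$ and $P$. Then $\omega\le2a$. Kantorovich duality and Lemma A.2 with $s=1$ give $\mathbb E\omega^2\le Cd^{-2}$. By (8) and Jensen's inequality, $\gamma\le C\omega^\theta$.

Let $\Theta$ be $M$-Lipschitz on $B$. By (7) and McShane's extension formula, there is a $\theta$-Hölder function $\psi$ on $\mathbb R^m$, with constant $CM$, such that $\Theta=\psi\circ A_1$ on $X$. On $B$ we then have $|\Theta-\psi\circ A_1|\le CM\operatorname{dist}(\cdot,X)^\theta$. An optimal coupling and Jensen's inequality give
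$$
\Big|\int\Theta\,d(\hat P-P)\Big|\le CM(\gamma^\theta+\omega^\theta)\le CM\omega^{\theta^2}.
$$
The coordinates of $K_{\ell,y}$ have $M\le Ce^{C|y|}$. Lemma A.1 therefore yields
$$
\mathbb E\,\mathcal E(f_{\hat P},P)\le C\,\mathbb E\omega^{2\theta^2}\le C\tau_N^{2\theta^2}. \qquad\blacksquare
$$
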